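# A short proof of weak convergence of a hybrid algorithm in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of Hao's weak convergence theorem for a hybrid algorithm with errors. The algorithm approximates a common solution, assumed to exist, of a monotone generalized equilibrium problem and a variational inequality, both with inverse-strongly monotone mappings, and of the fixed point problem for an asymptotically strict pseudocontraction with $\sum(k_n-1)<\infty$. Hao's conditions on the bifunction and the control sequences are kept, with the endpoint values $\kappa=0$ and $\beta_n=\kappa$ also admitted. The proof rests on two elementary inequalities, each of which gives both a descent estimate and the location of the weak cluster points.

**Keywords:** equilibrium problem; variational inequality; asymptotically strict pseudocontraction; weak convergence

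## 1 Introduction

A point that solves several problems at once can often be approximated by taking one step for each problem and then averaging. For equilibrium problems combined with fixed point problems, weak convergence of such schemes has been studied for nonexpansive mappings [1], strict pseudocontractions [2], and asymptotically strict pseudocontractions in the intermediate sense [3]. Hao [4, Theorem 3.1] proved it for a scheme with errors that combines a generalized equilibrium problem, a variational inequality and an asymptotically strict pseudocontraction.

The proof in [4] estimates the distance to a solution five times, once for boundedness and once for each of four residuals. It then treats the variational inequality and the equilibrium problem by different arguments. Along the way it quotes the properties of the resolvent of a bifunction, Rockafellar's maximality theorem, a demiclosedness principle, Schu's lemma, the Tan-Xu lemma and Opial's condition. General frameworks for Fejér convergent methods, such as Svaiter's [5], shorten arguments of this kind. However, they reach the forward-backward step through maximal monotone operators, and the framework of [5] does not cover steps that may increase the distance to a solution, as the iterates of the mapping may here.

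This paper proves Hao's theorem without quoting any of those results. There are three simplifications.

1. The equilibrium step and the projection step are two cases of one inequality, (2.6) below, which holds at every test point. At a solution it gives descent, and at an arbitrary point it identifies the weak cluster points. No resolvent, maximal monotone operator or convergence of $Ax_n$ and $Bz_n$ is needed.
2. One Lipschitz bound does the same two jobs for the fixed point step. The limit is identified directly from $S^ny_n-y_n\to0$ and $y_{n+1}-y_n\to0$.
3. The distance to a solution is estimated once, and all the residuals vanish together.

The ingredients have earlier sources. Inequality (2.5) is the transportation formula of Monteiro and Svaiter [5, Lemma 2.8], which is used in [5] to obtain descent for the forward-backward method. Estimates at an arbitrary test point are familiar from the complexity analysis of proximal methods [6], and the last step of Lemma 2.1 is Minty's argument [7]. Lemma 2.2(a) is the averaging device of Browder and Petryshyn [8], which Sipoş [9] also used to shorten convergence proofs; compare [4, (3.2)]. Lemma 2.2(b) merges the usual asymptotic regularity and demiclosedness arguments for this class of mappings (see Kim and Xu [10]). The rescaling by products is standard [11], and the uniqueness of the cluster point goes back to Opial [12]. Our contribution is the arrangement of these ideas into a short and complete proof.

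Section 2 contains the definitions and two lemmas. Section 3 contains the theorem and two of its special cases.

## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We write $a_n\sim b_n$ when $\|a_n-b_n\|\to0$.

A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
Such a mapping is $\frac1\alpha$-Lipschitz continuous.

A mapping $S:C\to C$ is an *asymptotically $\kappa$-strict pseudocontraction with the sequence $\{k_n\}$*, where $0\le\kappa<1$ and $1\le k_n\to1$, if
$$\|S^nx-S^ny\|^2\le k_n\|x-y\|^2+\kappa\|(I-S^n)x-(I-S^n)y\|^2,\quad\forall x,y\in C,\ n\ge1.\tag{2.1}$$
Its fixed point set is denoted by $\operatorname{Fix}(S)$.

The usual conditions on a bifunction $F:C\times C\to\mathbb R$ are that, for all $x,y,z\in C$:

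- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The solution sets of the generalized equilibrium problem and of the variational inequality are
$$\mathrm{EP}(F,A)=\{u\in C: F(u,v)+\langle Au,v-u\rangle\ge0,\ \forall v\in C\},\qquad \mathrm{VI}(C,A)=\mathrm{EP}(0,A).$$

Only the following textbook facts are taken for granted. Bounded sequences have weakly convergent subsequences. The set $C$ is weakly closed, and convex lower semicontinuous functions on $C$ are weakly lower semicontinuous. The point $y=P_Cx$ satisfies
$$\langle v-y,y-x\rangle\ge0,\quad\forall v\in C.\tag{2.2}$$
Finally, for finitely many weights $t_i\ge0$ with sum $1$,
$$\Big\|\sum_it_ia_i\Big\|^2=\sum_it_i\|a_i\|^2-\sum_{i<j}t_it_j\|a_i-a_j\|^2.\tag{2.3}$$

**Lemma 2.1** *Let $F$ satisfy (A1)-(A4), let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let $0<r\le r_n\le r'<2\alpha$. Suppose that $x_n,z_n\in C$ satisfy*
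$$F(z_n,v)+\langle Ax_n,v-z_n\rangle+\frac1{r_n}\langle v-z_n,z_n-x_n\rangle\ge0,\quad\forall v\in C.\tag{2.4}$$
*Put $c=1-\frac{r'}{2\alpha}>0$.*

(a) *If $u\in\mathrm{EP}(F,A)$, then $\|z_n-u\|^2\le\|x_n-u\|^2-c\|x_n-z_n\|^2$.*

(b) *If $\{x_n\}$ is bounded and $x_n\sim z_n$, then every weak cluster point of $\{x_n\}$ lies in $\mathrm{EP}(F,A)$.*

*Proof* Put $G(v,z)=F(v,z)+\langle Av,z-v\rangle$, so that $u\in\mathrm{EP}(F,A)$ means $G(u,\cdot)\ge0$ on $C$. Let $v\in C$. By (A2) and (2.4),
$$G(v,z_n)\le\langle Ax_n-Av,v-z_n\rangle+\frac1{r_n}\langle v-z_n,z_n-x_n\rangle .$$
The first term on the right satisfies
$$\langle Ax_n-Av,v-z_n\rangle\le\langle Ax_n-Av,x_n-z_n\rangle-\alpha\|Ax_n-Av\|^2\le\frac1{4\alpha}\|x_n-z_n\|^2.\tag{2.5}$$
In the second, $2\langle v-z_n,z_n-x_n\rangle=\|x_n-v\|^2-\|z_n-v\|^2-\|x_n-z_n\|^2$. Hence
$$2r_nG(v,z_n)\le\|x_n-v\|^2-\|z_n-v\|^2-c\|x_n-z_n\|^2,\quad\forall v\in C.\tag{2.6}$$
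Taking $v=u$ proves (a).

In (b), the right side of (2.6) tends to $0$ and $r_n\ge r$, so $\limsup_nG(v,z_n)\le0$. A weak cluster point $\xi\in C$ of $\{x_n\}$ is also one of $\{z_n\}$, so (A4) gives $G(v,\xi)\le0$ for every $v\in C$. For $v_t=tv+(1-t)\xi$ with $0<t<1$, (A1) and (A4) now give
$$0=G(v_t,v_t)\le tG(v_t,v)+(1-t)G(v_t,\xi)\le tG(v_t,v).$$
Divide by $t$ and let $t\downarrow0$. By (A3) and the continuity of $A$, we obtain $G(\xi,v)\ge0$. □

**Lemma 2.2** *Let $S:C\to C$ be an asymptotically $\kappa$-strict pseudocontraction with the sequence $\{k_n\}$.*

(a) *For $\kappa\le t\le1$ and $m\ge1$, the mapping $tI+(1-t)S^m$ is $\sqrt{k_m}$-Lipschitz continuous.*

(b) *If $\{y_n\}\subset C$ is bounded and $y_{n+1}\sim y_n\sim S^ny_n$, then every weak cluster point of $\{y_n\}$ lies in $\operatorname{Fix}(S)$.*

*Proof* (a) Let $a=x-y$ and $a'=S^mx-S^my$. By (2.3) and (2.1),
$$\|ta+(1-t)a'\|^2\le\big(t+(1-t)k_m\big)\|a\|^2-(1-t)(t-\kappa)\|a-a'\|^2\le k_m\|a\|^2.$$

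(b) Put $T_m=\kappa I+(1-\kappa)S^m$. Since $\{k_m\}$ is bounded, (a) shows that the mappings $S^m=(T_m-\kappa I)/(1-\kappa)$ have a common Lipschitz constant. Hence, for fixed $m$ and $n\to\infty$,
$$S^my_n\sim S^{m+n}y_n\sim S^{m+n}y_{m+n}\sim y_{m+n}\sim y_n,$$
and so $T_my_n\sim y_n$. Let $y_{n_i}\rightharpoonup\xi\in C$ and $\rho=\limsup_i\|y_{n_i}-\xi\|^2$. Expanding the square, and then using $T_my_n\sim y_n$ and (a), we get
$$\rho+\|\xi-T_m\xi\|^2=\limsup_{i\to\infty}\|y_{n_i}-T_m\xi\|^2=\limsup_{i\to\infty}\|T_my_{n_i}-T_m\xi\|^2\le k_m\rho.$$
As $k_m\to1$, it follows that $T_m\xi\to\xi$, that is, $S^m\xi\to\xi$. By continuity, $S\xi=\lim_mS^{m+1}\xi=\xi$. □

## 3 Main results

**Theorem 3.1** *Let $F:C\times C\to\mathbb R$ satisfy (A1)-(A4). Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, respectively. Let $S:C\to C$ be an asymptotically $\kappa$-strict pseudocontraction whose sequence satisfies $\sum_n(k_n-1)<\infty$. Suppose that*
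$$\Omega=\operatorname{Fix}(S)\cap\mathrm{VI}(C,B)\cap\mathrm{EP}(F,A)\neq\emptyset.$$
*Let $\{e_n\}\subset C$ be bounded, and let $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ be sequences in $C$ such that, for $n\ge1$,*
$$\begin{cases}F(z_n,v)+\langle Ax_n,v-z_n\rangle+\frac1{r_n}\langle v-z_n,z_n-x_n\rangle\ge0,\quad\forall v\in C,\\ y_n=P_C(z_n-s_nBz_n),\\ x_{n+1}=\alpha_nx_n+\alpha_n'\big(\beta_ny_n+(1-\beta_n)S^ny_n\big)+\alpha_n''e_n.\end{cases}\tag{3.1}$$
*Suppose that, for some constants $p,q,b,s,s',r,r'$:*

(a) $\alpha_n,\alpha_n',\alpha_n''\ge0$ *and* $\alpha_n+\alpha_n'+\alpha_n''=1$;

(b) $0<p\le\alpha_n\le q<1$ *and* $\sum_n\alpha_n''<\infty$;

(c) $\kappa\le\beta_n\le b<1$;

(d) $0<s\le s_n\le s'<2\beta$ *and* $0<r\le r_n\le r'<2\alpha$.

*Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof* By (2.2), the second line of (3.1) gives (2.4) with $(0,B,s_n,z_n,y_n)$ in place of $(F,A,r_n,x_n,z_n)$. Thus Lemma 2.1 applies to both of the first two lines. Fix $u\in\Omega$ and put
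$$w_n=\beta_ny_n+(1-\beta_n)S^ny_n,\qquad d_n=\|x_n-z_n\|^2+\|z_n-y_n\|^2+\|x_n-w_n\|^2,$$
$$\delta=\min\Big\{p,\ 1-\frac{r'}{2\alpha},\ 1-\frac{s'}{2\beta}\Big\}>0,\qquad M=\sup_n\|e_n-u\|^2.$$

First, we estimate the distance to $u$. By Lemma 2.2(a), two applications of Lemma 2.1(a), and $k_n\ge1$,
$$\|w_n-u\|^2\le k_n\|y_n-u\|^2\le k_n\|x_n-u\|^2-\delta\big(\|x_n-z_n\|^2+\|z_n-y_n\|^2\big).$$
Therefore (2.3) gives
$$\begin{aligned}\|x_{n+1}-u\|^2&\le\alpha_n\|x_n-u\|^2+\alpha_n'\|w_n-u\|^2+M\alpha_n''-\alpha_n\alpha_n'\|x_n-w_n\|^2\\&\le k_n\|x_n-u\|^2+M\alpha_n''-\delta\alpha_n'd_n.\end{aligned}\tag{3.2}$$
Since $\sum_n(k_n-1)<\infty$, the products $K_n=\prod_{j\ge n}k_j$ are finite and decrease to $1$. Multiplying (3.2) by $K_{n+1}\in[1,K_1]$ shows that
$$V_n=K_n\|x_n-u\|^2+K_1M\sum_{j\ge n}\alpha_j''\quad\text{satisfies}\quad 0\le V_{n+1}\le V_n-\delta\alpha_n'd_n.$$
So $\{V_n\}$ converges, $\lim_n\|x_n-u\|$ exists, and $\alpha_n'd_n\to0$. Since $\liminf_n\alpha_n'\ge1-q>0$, we conclude that $d_n\to0$.

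Next, we locate the weak cluster points. The sequence $\{x_n\}$ is bounded, and $w_n\sim x_n\sim z_n\sim y_n$. Hence
$$x_{n+1}-x_n=\alpha_n'(w_n-x_n)+\alpha_n''(e_n-x_n)\to0,\qquad\|S^ny_n-y_n\|\le\frac{\|w_n-y_n\|}{1-b}\to0.$$
In particular, $y_{n+1}\sim y_n\sim S^ny_n$. The sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ have the same weak cluster points. These lie in $\Omega$ by Lemma 2.1(b), applied twice, and Lemma 2.2(b).

Finally, let $\xi$ and $\eta$ be weak cluster points of $\{x_n\}$. Both belong to $\Omega$, so
$$2\langle x_n,\xi-\eta\rangle=\|x_n-\eta\|^2-\|x_n-\xi\|^2+\|\xi\|^2-\|\eta\|^2$$
converges. Its limit equals both $2\langle\xi,\xi-\eta\rangle$ and $2\langle\eta,\xi-\eta\rangle$, so $\xi=\eta$. The bounded sequence $\{x_n\}$ thus has exactly one weak cluster point, and it converges weakly to that point. □

**Remark 3.2** Theorem 3.1 contains [4, Theorem 3.1], where $0<\kappa<\beta_n$ and all the weights lie in $(0,1)$. Neither statement requires $\beta_n-\kappa$ to be bounded away from $0$. Here this is possible because $\|S^ny_n-y_n\|$ is controlled through the term $\alpha_n\alpha_n'\|x_n-w_n\|^2$ in (3.2).

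**Remark 3.3** As in [4], the theorem is a statement about given sequences satisfying (3.1). It is classical that such sequences exist for every $x_1\in C$. Indeed, under (A1)-(A4), for each $x\in H$ and $\lambda>0$ there is $z\in C$ with $F(z,v)+\frac1\lambda\langle v-z,z-x\rangle\ge0$ for all $v\in C$ [13], and one takes $x=x_n-r_nAx_n$ and $\lambda=r_n$. The proof above does not use this fact.

Because the endpoint values are admitted, the case of an asymptotically nonexpansive mapping follows by direct substitution.

**Corollary 3.4** *Let $F$, $A$, $B$ and $\{e_n\}$ be as in Theorem 3.1. Let $S:C\to C$ satisfy $\|S^nx-S^ny\|\le l_n\|x-y\|$ for all $x,y\in C$ and $n\ge1$, where $l_n\ge1$ and $\sum_n(l_n-1)<\infty$. Suppose that $\Omega\ne\emptyset$, that (a), (b) and (d) hold, and that the last line of (3.1) is replaced by*
$$x_{n+1}=\alpha_nx_n+\alpha_n'S^ny_n+\alpha_n''e_n.$$
*Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

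*Proof* Apply Theorem 3.1 with $\kappa=\beta_n=0$ and $k_n=l_n^2$. □

The same applies to a pair of variational inequalities.

**Corollary 3.5** *Let $A$, $B$ and $\{e_n\}$ be as in Theorem 3.1. Suppose that $\mathrm{VI}(C,A)\cap\mathrm{VI}(C,B)\ne\emptyset$ and that (a), (b) and (d) hold. For $x_1\in C$, define*
$$z_n=P_C(x_n-r_nAx_n),\qquad x_{n+1}=\alpha_nx_n+\alpha_n'P_C(z_n-s_nBz_n)+\alpha_n''e_n.$$
*Then $\{x_n\}$ converges weakly to a point of $\mathrm{VI}(C,A)\cap\mathrm{VI}(C,B)$.*

*Proof* Apply Corollary 3.4 with $F\equiv0$ and $S=I$. The first line of (3.1) holds by (2.2). □
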